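# REPORTS BEFORE VALIDATION: SHARP LIMITS OF TKNN-SHAPLEY VALUATION UNDER LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local differential privacy (LDP) lets data providers learn what their records are worth without handing them over. In the PIVOTS protocol of Wang, Yang and Ma, providers report first and see the buyer's validation data afterwards. Its normalized mean squared error is $T^{-2/(s+2)}$, where $T$ is the effective sample size and $s$ is the number of private features. This rate is known to be optimal only for that protocol's own reports. We determine the minimax rate over all protocols with this order of disclosure, including fully interactive ones, for bounded privacy budgets and candidate densities bounded above and below. Over validation laws whose small balls carry at most $\kappa$-dimensional mass, and with abundant validation samples, the rate is $1/T$ for $\kappa>s-1$ and $\log^2T/T$ for $\kappa=s-1$. Below this threshold it is $T^{-2/(s+1-\kappa)}$ for $\kappa\le1$ and $T^{-(\kappa+1)/s}$ for $\kappa\ge1$. For $s\ge2$, we also find the rate over well-spread finite validation sets as a function of their size. All bounds match up to constants.

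## 1 INTRODUCTION

Shapley-based valuation prices a record by its contribution to a buyer's task (Ghorbani & Zou, 2019). Threshold nearest-neighbor (TKNN) Shapley values suit private computation because they depend on the other records only through neighborhood counts (Wang et al., 2023). Wang et al. (2026) used this structure to build PIVOTS. Each provider sends a noisy histogram, the buyer broadcasts the aggregate together with its validation data, and each provider evaluates its own record.

Their analysis leaves two gaps. The lower bound fixes both the reporting mechanism and its grid, so it does not limit other protocols. The upper bound assumes a bounded validation density. This excludes a buyer interested in a lower-dimensional set of cases, and a buyer whose task is defined by a given finite validation set. We therefore ask: *How accurately can a record be valued when the reports must be sent before the validation data are known?*

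The answer depends on the geometry of the validation data, and low-dimensional validation data make the problem harder. Our contributions, under Assumption 2.1, are as follows.

- We prove lower bounds for every locally private protocol that is blind to the validation data, with arbitrary interaction among providers (Theorem 4.3). Without a validation density, the exponent $2/(s+2)$ can be raised to $2/(s+1)$ and no further.
- We attain these bounds with one noisy Fourier feature per provider (Section 3). This gives the minimax rate for every validation dimension $\kappa$. Under the bounded-density assumption of PIVOTS, the rate is parametric.
- For $s\ge2$ and well-spread validation sets with $m$ points per neighborhood, we show that the worst-case rate is $T^{-1}+\min\{(mT)^{-2/(s+1)},m^{-1}T^{-1/s}\}$ (Section 4.2).

The lower bounds superpose many randomly placed oscillating shells into one bounded label function. This function moves the counts at many validation points at once, yet correlates only weakly with any query chosen in advance. Appendix D discusses related work and the origins of our tools.

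## 2 PRELIMINARIES

### 2.1 Data valuation

Provider $k\in\{1,\dots,N\}$ holds $z_k=(x_k,y_k)\in[0,1]^d\times\{0,1\}$. Fix a provider $i$ and a threshold $\tau$. For a validation record $(u,r)$, let $C$ count the other records within Euclidean distance $\tau$ of $u$. Let $S$ count those with label $r$, and put $R=\mathbf 1\{y_i=r\}$. The TKNN-Shapley value is

$$\phi_i(u,r)=\mathbf 1\{|x_i-u|\le\tau\}\,\frac{(R-S/C)(H_{C+1}-1)+R-1/2}{C+1}.\tag{1}$$

Here $H_j$ is the $j$th harmonic number, and the first product in the numerator is zero when $C=0$. We have $|\phi_i|\le1/2$ (Wang et al., 2023; Wang et al., 2026, Eq. (6) and Lemma 3.1).

Our target is $\Phi_i(Q)=\int\phi_i\,dQ$. The measure $Q$ is either a validation law or the empirical measure of a validation set.

**Definition 2.1 (Validation profile).** Let $\omega$ be nondecreasing on $(0,1]$, with $t^d\le\omega(t)\le2$. A probability measure $Q$ has *profile* $\omega$ if its feature marginal satisfies

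$$Q_X(B(u,t\tau))\le A\,\tau^d\,\omega(t)\qquad\text{for all }u\in\mathbb R^d,\ 0<t\le1.$$

For $0\le\kappa\le d$, let $\mathcal Q_\kappa$ be the laws with profile $t^\kappa$. For $m:=M\tau^d\ge1$, let $\mathcal V_M$ be the empirical measures of $M$ records, repetitions allowed, with profile $t^d+1/m$.

Every law with feature density at most $A/2^d$ lies in $\mathcal Q_d$. The class $\mathcal Q_0$ allows atoms, and it contains every law when $\tau$ is fixed and $A\ge\tau^{-d}$. A set lies in $\mathcal V_M$ if every ball of radius $\varrho\le\tau$ holds at most $A(1+M\varrho^d)$ of its records.

### 2.2 Local differential privacy

Write $x=(b,a)$, where $b$ collects $s$ private coordinates and $a$ collects $d-s$ public ones. Labels are always private. The case $s=d$ is ordinary LDP, and all integrals over $a$ are then omitted.

**Definition 2.2 (Blind protocol).** A protocol reveals the public features and a transcript $W$. It is *$\alpha$-semi-LDP* if, given the records, $W$ has a density $\prod_kK_k(w\mid z_k)$ satisfying

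$$K_k(w\mid z)\le e^\alpha K_k(w\mid z')$$

whenever $z$ and $z'$ have the same public part. The kernels and the dominating measure may depend on all public features. The protocol is *blind* if they depend on neither $Q$ nor the validation records. They may depend on the class containing $Q$.

The product form arises by collecting the messages of each speaker. It covers non-interactive, sequentially interactive and fully interactive protocols with total budget $\alpha$ per provider (Joseph et al., 2019; Duchi & Rogers, 2019). PIVOTS is blind. Once the protocol ends, an estimator may use $W$, the public features, $z_i$ and the validation data.

### 2.3 Assumptions

Put

$$T=N\alpha^2\tau^{d+s},\qquad L=\log(e+N\tau^d),\qquad n=N-1,\qquad\mu=n\tau^d.$$

**Assumption 2.1.** Given $z_i$, the other records are i.i.d. from some $P\in\mathcal P$. The class $\mathcal P$ consists of the laws with feature density between $p_-$ and $p_+$, where $0<p_-\le1\le p_+$. Moreover, $1\le s\le d$, $0<\tau\le1/4$, $0<\alpha\le\bar\alpha$, $A\ge A_0(d)$ and $T\ge T_0$.

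Here $A_0(d)$ and $T_0$ are sufficiently large constants. Both $T_0$ and all implicit constants depend only on $d,p_\pm,\bar\alpha,A$ and $\kappa$. Since $\mu\gtrsim T$, the expected neighborhood size is large. All expectations are conditional on $z_i$.

## 3 METHODOLOGY

Section 3.1 reduces valuation to a smooth functional of expected counts. Section 3.2 estimates those counts from Fourier reports. Section 3.3 combines two count estimates into a valuation.

### 3.1 A smooth local-count representation

From now on we divide all features by $\tau$, so neighborhoods are unit balls $B_u=B(u,1)$. Write $B=B_0$. Let $p_r\le p_+$ be the density of $\tau^{-d}P(X\in dx,Y=r)$, and set $f_r(u)=\int_{B_u}p_r$. Let $q$ be the restriction of $\tau^{-d}Q$ to $B_{x_i}\times\{0,1\}$. Then $q_X(B(u,t))\le A\omega(t)$, and $q$ has mass at most $2A$.

For $u$ in the feature cube, the part of $B_u$ inside the cube contains a box of side $d^{-1/2}$. Hence $f(u)=(f_0(u),f_1(u))$ lies in the convex set

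$$\mathcal K=\{\theta\in[0,\infty)^2:\ c_0\le\bar\theta\le c_1\},\qquad\bar\theta=\theta_0+\theta_1,$$

where $c_0=p_-d^{-d/2}$ and $c_1=2^dp_+$. With Euler's constant $\gamma$, define

$$\Gamma_r(\theta)=\frac{(R-\theta_r/\bar\theta)(\log(\mu\bar\theta)+\gamma-1)+R-1/2}{\bar\theta},\qquad\Psi=\int\Gamma_r(f(u))\,q(du,dr).\tag{2}$$

The function $\Gamma_r$ and its first two derivatives are $O(L)$ on $\mathcal K$.

**Lemma 3.1.** *Under Assumption 2.1, if $Q$ has profile $\omega$, then $\mathbb E(n\Phi_i(Q)-\Psi)^2\lesssim L^2/\mu$.*

### 3.2 Fourier reports and private estimation

A hat on a function of $x$ denotes its Fourier transform in the private coordinates:

$$\widehat\psi(\xi,a)=\int\psi(b,a)e^{-2\pi\mathrm i\xi\cdot b}\,db.$$

Fix an even Schwartz function $\vartheta$ on $\mathbb R^s$ with $\mathbf 1\{|\xi|\le1/2\}\le\widehat\vartheta(\xi)\le\mathbf 1\{|\xi|\le1\}$. Let $\Pi_t$ denote convolution in $b$ with $t^{-s}\vartheta(\cdot/t)$.

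A group $\mathcal G$ of providers is assigned a resolution $t$ and a probability density $\lambda$ that is positive exactly on $\{|\xi|\le1/t\}$. Provider $k$ draws $\xi_k\sim\lambda$ and releases $a_k$, $\xi_k$ and

$$Z_{k,r}=\mathbf 1\{y_k=r\}e^{2\pi\mathrm i\xi_k\cdot b_k}+E_{k,r},\qquad r\in\{0,1\}.\tag{3}$$

The real and imaginary parts of the $E_{k,r}$ are independent $\mathrm{Lap}(3/\alpha)$ variables. Provider $i$ removes itself from $\mathcal G$ and estimates $f_r(u)$ by

$$\widetilde f_r(u)=\frac1{|\mathcal G|\tau^d}\sum_{k\in\mathcal G}\operatorname{Re}\frac{\widehat\vartheta(t\xi_k)\,\widehat{\mathbf 1_{B_u}}(\xi_k,a_k)\,Z_{k,r}}{\lambda(\xi_k)}.\tag{4}$$

**Proposition 3.2.** *The reports (3) form a blind, non-interactive, $\alpha$-semi-LDP protocol.*

### 3.3 Corrected valuation

Let $U_t$ be the uniform density on $\{|\xi|\le1/t\}$. For an integer $J\ge0$, define

$$t_j=2^{-j},\qquad v_j=\frac{\omega(t_j)\,t_j^{1-s}}T,\qquad\beta(t)=\min\{t^2,t\omega(t)\},\qquad\mathcal E_J=\Big(\sum_{j=0}^J\sqrt{v_j}\Big)^2+\beta(t_J).$$

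Let $w_0,\dots,w_J$ be proportional to $\sqrt{v_0},\dots,\sqrt{v_J}$ and sum to one.

**Algorithm 1 (Valuation from Fourier reports).**

1. Odd-indexed providers send (3) with $t=t_*:=(T\sqrt{\mathcal E_J})^{-1/s}$ and $\lambda=U_{t_*}$.
2. Even-indexed providers send (3) with $t=t_J$ and $\lambda=\frac12U_{t_J}+\frac12\sum_jw_jU_{t_j}$.
3. The buyer broadcasts the reports and $Q$.
4. Provider $i$ computes (4) from the odd group and projects it onto $\mathcal K$, obtaining a pilot $\check f$. It computes $\widetilde f$ from the even group and outputs

$$\widetilde\Phi_i=\frac1n\int\Big[\Gamma_r(\check f(u))+\nabla\Gamma_r(\check f(u))\cdot\big(\widetilde f(u)-\check f(u)\big)\Big]\,q(du,dr).\tag{5}$$

Expression (5) is affine in $\widetilde f$. The noise in $\widetilde f$ therefore averages out across validation points instead of turning into bias.

## 4 THEORETICAL GUARANTEES

We first bound the risk for a general profile. We then select the resolution and state the matching lower bounds. Assumption 2.1 is in force throughout.

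### 4.1 General upper bound

**Theorem 4.1.** *Suppose that $Q$ has profile $\omega$ and $\mathcal E_J\le1$. For every $z_i$, Algorithm 1 satisfies*

$$\mathbb E(\widetilde\Phi_i-\Phi_i(Q))^2\lesssim\frac{L^2}{N^2}\,\mathcal E_J.$$

*If step 3 uses the empirical measure of $M$ independent draws from $Q$, the same bound holds after adding $(1+t_J^{-s}/T)/(M\tau^d)$ to $\mathcal E_J$.*

The terms have a geometric meaning. At resolution $t$, the validation data look like $1/\omega(t)$ points. Each point is sensitive to the labels in a shell of thickness $t$ around its neighborhood boundary. Fewer than $1/t$ shells are mostly disjoint, and ignoring them costs a squared bias of $t^2$. More shells overlap and partly cancel, which lowers the cost to $t\omega(t)$. Estimating this resolution instead costs a variance of $\omega(t)t^{1-s}/T$.

### 4.2 Resolution selection and resulting rates

Define

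$$\rho_\kappa=\begin{cases}T^{-2/(s+1-\kappa)},&\kappa<s-1,\ \kappa\le1,\\[2pt]T^{-(\kappa+1)/s},&1\le\kappa<s-1,\\[2pt]T^{-1}\log^2T,&\kappa=s-1,\\[2pt]T^{-1},&\kappa>s-1,\end{cases}\qquad\rho_{\rm set}=\frac1T+\min\Big\{(mT)^{-\frac2{s+1}},\ \frac{T^{-1/s}}m\Big\}.$$

**Proposition 4.2 (Rates).** *For a suitable $J$, the following bounds hold uniformly in $z_i$ and $P\in\mathcal P$.*

*(a) If $Q\in\mathcal Q_\kappa$ is known, or is observed through $M\ge N$ independent draws, Algorithm 1 has risk $\lesssim L^2N^{-2}\rho_\kappa$.*

*(b) If $s\ge2$ and $Q\in\mathcal V_M$, Algorithm 1 has risk $\lesssim L^2N^{-2}\rho_{\rm set}$.*

**Theorem 4.3 (Lower bounds for all blind protocols).** *Let $z_i=((\frac12,\dots,\frac12),1)$ in the original coordinates. For every blind $\alpha$-semi-LDP protocol and every estimator $\widetilde\Phi$, even one that is given $Q$ exactly,*

$$\sup_{P\in\mathcal P,\ Q\in\mathcal Q_\kappa}\mathbb E(\widetilde\Phi-\Phi_i(Q))^2\gtrsim\frac{L^2}{N^2}\rho_\kappa,\qquad\sup_{P\in\mathcal P,\ Q\in\mathcal V_M}\mathbb E(\widetilde\Phi-\Phi_i(Q))^2\gtrsim\frac{L^2}{N^2}\rho_{\rm set}.$$

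The rates in Proposition 4.2 are therefore minimax, and interaction among providers does not improve them.

PIVOTS has risk $L^2N^{-2}T^{-2/(s+2)}$ for bounded validation densities. Its dependence on $s$ is avoidable in that setting, because $\rho_d=1/T$. Public features improve the optimal exponent only when the validation data are thin. For $\kappa<s-1$, each additional public feature raises it.

For finite validation sets, the rate has three regimes:

| Points per neighborhood | Order of $\rho_{\rm set}$ |
|---|---|
| $1\le m\le T^{1/s}$ | $(mT)^{-2/(s+1)}$ |
| $T^{1/s}\le m\le T^{1-1/s}$ | $m^{-1}T^{-1/s}$ |
| $m\ge T^{1-1/s}$ | $T^{-1}$ |

The slowest rate depends on both the order of disclosure and the shape of the neighborhoods.

**Proposition 4.4.** *(a) If $Q\in\mathcal V_M$ is announced before reporting, an $\alpha$-semi-LDP protocol attains risk $\lesssim L^2N^{-2}m^2/T$.*

*(b) If (1) is defined with $\ell_\infty$ neighborhoods, a blind protocol attains risk $\lesssim L^2N^{-2}T^{-1}\log^{2s}T$ over $\mathcal Q_0$, with $Q$ given to the estimator.*

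For bounded $m$, announcing the validation set first thus improves the rate from $T^{-2/(s+1)}$ to $1/T$.

## 5 CONCLUSION AND DISCUSSION

We determined how accurately TKNN-Shapley values can be estimated when providers report before the buyer discloses its task. Under our assumptions, the parametric rate holds over $\mathcal Q_\kappa$ exactly when $\kappa>s-1$. For $s\ge2$, it holds over $\mathcal V_M$ exactly when $m\gtrsim T^{1-1/s}$.

The lower bounds take the worst case jointly over the pool distribution and the validation data. In particular, the bound for $\mathcal V_M$ does not describe a validation set drawn i.i.d. from a bounded density. We have not treated unbounded privacy budgets or the sharp finite-set rate for $s=1$.

## REFERENCES

J. Beck. Irregularities of distribution. I. *Acta Mathematica*, 159, 1987.

C. Butucea, A. Rohde, and L. Steinberger. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*, 51, 2023.

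G. Cormode, T. Kulkarni, and D. Srivastava. Answering range queries under local differential privacy. *PVLDB*, 12, 2019.

J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

J. Duchi and F. Ruan. The right complexity measure in locally private estimation: It is not the Fisher information. arXiv:1806.05756, 2018.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 113, 2018.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.

M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

Y. Liu, X. Chang, and Q. Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

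P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

D. Oberlin. Packing spheres and fractal Strichartz estimates in $\mathbb R^d$ for $d\ge3$. *Proceedings of the AMS*, 134, 2006.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Annals of Statistics*, 48, 2020.

R. Salem and A. Zygmund. On lacunary trigonometric series. *PNAS*, 33, 1947.

H. Wang, H. Yang, and Y. Ma. Value before disclosure: Data valuation under local differential privacy. arXiv:2612.20504, 2026.

J. T. Wang, Y. Zhu, Y.-X. Wang, R. Jia, and P. Mittal. Threshold KNN-Shapley: A linear-time and privacy-friendly approach to data valuation. arXiv:2308.15709, 2023.

T. Wolff. Local smoothing type estimates on $L^p$ for large $p$. *GAFA*, 10, 2000.

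## A PROTOCOL DETAILS AND PRIVACY GUARANTEES

*Proof of Proposition 3.2.* The frequency $\xi_k$ is independent of the record and of $Q$. Viewed in $\mathbb R^4$, the signal in (3) has $\ell_1$ norm at most $\sqrt2$. Two signals thus differ by less than $3$ in $\ell_1$, and the Laplace density ratio is at most $e^\alpha$. □

**Lemma A.1 (Moments).** *Let $|\mathcal G|\asymp N$, let $\nu$ be a finite signed measure, and put $\psi=\mathbf 1_B*\nu$. Then*

$$\mathbb E\int\widetilde f_r\,d\nu=\langle p_r,\Pi_t\psi\rangle,\qquad\operatorname{Var}\int\widetilde f_r\,d\nu\lesssim\frac1T\iint_{|\xi|\le1/t}\frac{|\widehat\psi(\xi,a)|^2}{\lambda(\xi)}\,d\xi\,da.\tag{6}$$

*If $\lambda=U_t$ and $t^{-s}\le T$, then $\mathbb E(\widetilde f_r(u)-\mathbb E\widetilde f_r(u))^4\lesssim(t^{-s}/T)^2$ for every $u$.*

*Proof.* The integral $\int\widetilde f_r\,d\nu$ is an average of $|\mathcal G|$ independent copies of

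$$F=\tau^{-d}\operatorname{Re}\big[\widehat\vartheta(t\xi)\,\widehat\psi(\xi,a)\,Z_r/\lambda(\xi)\big].$$

Fourier inversion gives $\mathbb E[F\mid x,y]=\tau^{-d}\mathbf 1\{y=r\}\Pi_t\psi(x)$, which yields the mean.

The rescaled public feature has density at most $p_+\tau^{d-s}$. For $j\in\{2,4\}$, we also have $\mathbb E[|Z_r|^j\mid z,\xi]\lesssim\alpha^{-j}$. Therefore

$$\mathbb EF^j\lesssim\tau^{-jd}\alpha^{-j}\tau^{d-s}\iint_{|\xi|\le1/t}|\widehat\psi|^j\lambda^{1-j}.$$

The case $j=2$ proves the variance bound.

For $\psi=\mathbf 1_{B_u}$, the transform $\widehat\psi$ is $O(1)$ in both $L^2$ and $L^\infty$. With $\lambda=U_t$, the centered fourth moment of the average is at most a constant times

$$\Big(\frac{\mathbb EF^2}N\Big)^2+\frac{\mathbb EF^4}{N^3}\lesssim\Big(\frac{t^{-s}}T\Big)^2+\alpha^2\tau^{2s}\Big(\frac{t^{-s}}T\Big)^3\lesssim\Big(\frac{t^{-s}}T\Big)^2.\qquad\square$$

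## B LOCAL-COUNT REPRESENTATION

*Proof of Lemma 3.1.* Fix a validation record $(u,r)$ with $u\in B_{x_i}$. Let $\theta$ be the vector of the two label counts of the other records in $B_u$, divided by $\mu$. Then $\mathbb E\theta=f(u)$ and $\mathbb E|\theta-f(u)|^2\le c_1/\mu$.

By Chernoff's bound, $c_0/2\le\bar\theta\le2c_1$ except with probability $2e^{-c\mu}$. On this enlargement of $\mathcal K$, the function $\Gamma_r$ is still $O(L)$-Lipschitz. Substituting $C=\mu\bar\theta$ and $H_{C+1}=\log C+\gamma+O(1/C)$ into (1) gives $\mu\phi_i(u,r)=\Gamma_r(\theta)+O(L/\mu)$ there. On the exceptional event we use $|\phi_i|\le1/2$. Hence

$$\mathbb E\big(\mu\phi_i(u,r)-\Gamma_r(f(u))\big)^2\lesssim L^2/\mu+(\mu^2+L^2)e^{-c\mu}\lesssim L^2/\mu.$$

Since $n\Phi_i(Q)=\int\mu\phi_i\,dq$ and $q$ has bounded mass, Minkowski's inequality completes the proof. □

## C DETAILED STATISTICAL GUARANTEES AND PROOFS

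Write $\mathcal F$ for the Fourier transform in all coordinates. We use the classical Bessel asymptotics (Mattila, 2015, Chapter 3). In $\mathbb R^k$, at frequencies of length $\varrho\ge1/4$, the transforms of the unit ball's indicator and of the uniform law on the unit sphere are, respectively,

$$c_k'\varrho^{-\frac{k+1}2}\Big[\cos\big(2\pi\varrho-\tfrac{(k+1)\pi}4\big)+O(\varrho^{-1})\Big],\qquad c_k''\varrho^{-\frac{k-1}2}\Big[\cos\big(2\pi\varrho-\tfrac{(k-1)\pi}4\big)+O(\varrho^{-1})\Big],\tag{7}$$

with $c_k',c_k''>0$. Both transforms are bounded. Each slice of $B$ at fixed $a$ is empty or an $s$-dimensional ball of radius at most one. Scaling therefore gives

$$|\mathcal F\mathbf 1_B(\Xi)|\lesssim|\Xi|^{-(d+1)/2},\qquad\sup_a|\widehat{\mathbf 1_B}(\xi,a)|\lesssim|\xi|^{-(s+1)/2}.\tag{8}$$

### C.1 Proof of the upper bounds

**Lemma C.1 (High frequencies).** *Let $\|g\|_{L^2(q)}\le1$, let $\nu$ be the feature marginal of $g\,dq$, and put $\psi=\mathbf 1_B*\nu$. Then $\|\psi\|_2\lesssim1$, and for $0<t\le1$,*

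$$\iint_{|\xi|>1/(2t)}|\widehat\psi|^2\,d\xi\,da\lesssim t\omega(t),\qquad\|\psi-\Pi_t\psi\|_1^2\lesssim\beta(t).\tag{9}$$

*Proof.* The total variation of $\nu$ is $O(1)$, so $\|\psi\|_1+\|\psi\|_2\lesssim1$.

Let $k_t$ be the uniform density on $B(0,t/6)$. Its transform is at least $1/2$ on $\{|\Xi|\le1/t\}$. Plancherel's theorem and Cauchy–Schwarz give

$$\int_{|\Xi|\le1/t}|\mathcal F\nu|^2\le4\|k_t*\nu\|_2^2\le4\|k_t*q_X\|_\infty\int g^2dq\lesssim t^{-d}\omega(t).$$

By (8), the annulus $1/(2t)<|\Xi|\le1/t$ contributes $O(t\omega(t))$ to $\int|\mathcal F\psi|^2$. Sum this bound over $t,t/2,t/4,\dots$, using that $\omega$ is nondecreasing. The private part $\xi$ of $\Xi$ satisfies $|\xi|\le|\Xi|$, so Plancherel's theorem in $a$ gives the first bound in (9).

Translating $\mathbf 1_B$ by a vector $x$ changes it by $O(|x|)$ in $L^1$. Thus $\|\mathbf 1_B-\Pi_t\mathbf 1_B\|_1\lesssim t$, and so $\|\psi-\Pi_t\psi\|_1\lesssim t$.

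It remains to bound the same norm by $\sqrt{t\omega(t)}$. On $B(x_i,3)$, this follows from Cauchy–Schwarz and the first bound in (9). The function $\psi$ is supported in $B(x_i,2)$, so the integral outside $B(x_i,3)$ is at most

$$\|\psi\|_1\int_{|b|\ge1/t}|\vartheta(b)|\,db\lesssim t^{d+1}\le\sqrt{t\omega(t)}.\qquad\square$$

*Proof of Theorem 4.1.* Write $\mathcal E=\mathcal E_J$. Since $\mathcal E\ge v_0\ge1/T$, we have $t_*\le1$. Also $t_*^{-s}/T=\sqrt{\mathcal E}\le1$.

**Step 1: The pilot.** We first show that $\beta(t_*)\lesssim\sqrt{\mathcal E}$. If $t_*\le t_J$, then $\beta(t_*)\le\mathcal E\le\sqrt{\mathcal E}$. Otherwise $t_{j+1}<t_*\le t_j$ for some $j<J$, and

$$\beta(t_*)\sqrt{\mathcal E}\le\omega(t_*)t_*^{1-s}/T\lesssim v_j\le\mathcal E.$$

By duality, (6) and (9), the bias of the unprojected pilot has squared $L^2(q)$ norm $O(\beta(t_*))$. By Lemma A.1, its centered fourth moment is $O(\mathcal E)$ at every point. Projection onto $\mathcal K$ cannot increase the distance to $f(u)$. Therefore

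$$\mathbb E\Big(\int|\check f-f|^2dq\Big)^2\lesssim\beta(t_*)^2+\mathcal E\lesssim\mathcal E.\tag{10}$$

**Step 2: Expansion.** Taylor's theorem on $\mathcal K$ gives

$$n\widetilde\Phi_i-\Psi=\int\nabla\Gamma_r(\check f)\cdot(\widetilde f-f)\,dq+O\Big(L\int|\check f-f|^2dq\Big).$$

By (10), the remainder has second moment $O(L^2\mathcal E)$.

**Step 3: The linear term.** Condition on the pilot, which is independent of $\widetilde f$. Each coordinate of the linear term is $O(L)$ times $\int(\widetilde f_{r'}-f_{r'})\,d\nu$, for a label $r'$ and a measure $\nu$ as in Lemma C.1. By (6) and (9), this integral has squared bias $O(\beta(t_J))$.

For its variance, split the frequencies into the ball $|\xi|\le1$, indexed by $j=0$, and the annuli $2^{j-1}<|\xi|\le2^j$. On piece $j$, we have $\lambda\gtrsim w_jt_j^s$ and $\iint|\widehat\psi|^2\lesssim t_j\omega(t_j)$. By (6), the variance is at most a constant times

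$$\sum_j\frac{v_j}{w_j}=\Big(\sum_j\sqrt{v_j}\Big)^2.$$

Thus $\mathbb E(n\widetilde\Phi_i-\Psi)^2\lesssim L^2\mathcal E$. Lemma 3.1 and $1/\mu\lesssim1/T\le\mathcal E$ prove the first claim.

**Step 4: Validation sampling.** Given the reports, the integrand $F$ of (5) is a fixed function. Replacing $Q$ by $M$ draws adds to $n\widetilde\Phi_i$ a centered error of conditional variance at most $(M\tau^d)^{-1}\int F^2dq$. Since $\lambda\ge U_{t_J}/2$, (6) gives $\mathbb E|\widetilde f(u)|^2\lesssim1+t_J^{-s}/T$. Hence $\mathbb EF(u,r)^2\lesssim L^2(1+t_J^{-s}/T)$, which proves the second claim. □

*Proof of Proposition 4.2.* Choose $J$ with $t/2<t_J\le t$, where

$$t=T^{-1/(s+(1-\kappa)_+)}\ \text{ for }\mathcal Q_\kappa,\qquad t=\max\{(mT)^{-1/(s+1)},T^{-1/s}\}\ \text{ for }\mathcal V_M.\tag{11}$$

(a) Here $v_j=t_j^{\kappa+1-s}/T$ and $\beta(t)=t^{\max\{2,\kappa+1\}}$. If $\kappa<s-1$, the sum in $\mathcal E_J$ is dominated by its last term, and $v_J\asymp\beta(t_J)\asymp\rho_\kappa$. If $\kappa\ge s-1$, then $\beta(t_J)\le1/T$. In that case the squared sum is $(J+1)^2/T$ for $\kappa=s-1$, and $O(1/T)$ for $\kappa>s-1$. Finally, $t_J^{-s}\lesssim T$, and $M\ge N$ implies $M\tau^d\gtrsim T$. Sampling therefore adds $O(1/T)$.

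(b) Since $2\le s\le d$, summing two geometric series gives

$$\Big(\sum_j\sqrt{v_j}\Big)^2\lesssim\frac1T+\frac{t^{1-s}}{mT}.$$

If $m\le T^{1/s}$, the last term equals $t^2=(mT)^{-2/(s+1)}$, and $\beta(t)\le t^2$. Otherwise it equals $t/m=m^{-1}T^{-1/s}$, and $\beta(t)\le t^{d+1}+t/m\le1/T+t/m$.

In every case, $\mathcal E_J\le1$ once $T\ge T_0$, so Theorem 4.1 applies. □

### C.2 Proof of the matching lower bounds

Move the origin to $x_i$. Since $\tau\le1/4$, the rescaled feature cube contains $B(0,2)$. For $|\Delta|\le1$, let $P_\Delta\in\mathcal P$ have uniform features and $\Pr(Y=1\mid x)=(1+\Delta(x))/2$. Put

$$\nu_Q=q(\cdot,1)-q(\cdot,0),\qquad\Omega=\big[-\tfrac1{4\sqrt d},\tfrac1{4\sqrt d}\big]^d.$$

**Completing a validation measure.** We will specify only $q$. It will have mass at most $2^d$ and satisfy $q_X(B(u,t))\le C_d\,\omega(t)$. The rest of $Q$ goes into the corner $[0,1/8]^d$ of the original cube, which lies outside provider $i$'s neighborhood.

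For $\mathcal Q_\kappa$, we spread the remaining mass uniformly there. For $\mathcal V_M$, the measure $q$ will be a sum of atoms of mass $1/m$, each representing one record. We put the remaining records at distinct points of a regular grid with $\lceil M^{1/d}\rceil^d$ points. Both completions lie in the required class once $A\ge A_0(d)$.

In particular, each class contains a measure $Q^\circ$ whose $q$ has mass of order one and carries only label $1$. For $\mathcal Q_\kappa$, take the uniform law on $\Omega$. For $\mathcal V_M$, take a regular grid of $\lfloor m^{1/d}\rfloor^d$ records in $\Omega$.

**Lemma C.2 (Testing reduction).** *Let $\mathcal C$ be $\mathcal Q_\kappa$ or $\mathcal V_M$. Suppose that a random pair $(Q,\Delta)$, with $Q\in\mathcal C$ and $|\Delta|\le1$ on $\mathbb R^d$, satisfies*

$$\mathbb E\langle\Delta,\mathbf 1_B*\nu_Q\rangle\ge\delta>0,\qquad\mathbb E\langle\Delta(\cdot,a),h\rangle^2\le V\|h\|_2^2\quad\text{for all }a\text{ and }h\in L^2(\mathbb R^s).\tag{12}$$

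*Then the worst-case risk $\mathcal R$ over $\mathcal P\times\mathcal C$ of any blind protocol and any estimator satisfies*

$$\mathcal R\gtrsim\frac{L^2}{N^2}\,\frac{\delta^2}{1+TV}.$$

*Proof.* Multiplying $\Delta$ by $\mathbf 1_{B(0,2)}$ preserves (12), so assume that $\Delta$ is supported in $B(0,2)$.

**Step 1: Transcript laws.** Let $\mathbb P_\Delta$ be the joint law of the public features and $W$ under $P_\Delta$. Let $\bar K_k$ be the average of $K_k(w\mid b,a_k,y)$ over uniform $b$ and $y$. If $\bar K_k=0$, the transcript $w$ has zero density under every hypothesis. Otherwise set

$$h_k(b)=\frac{K_k(w\mid b,a_k,1)-K_k(w\mid b,a_k,0)}{2\bar K_k}\,\mathbf 1\{|b|\le2\},\qquad X_k=\tau^s\langle\Delta(\cdot,a_k),h_k\rangle.$$

Privacy gives $|h_k|\le e^\alpha-1$, so $\|h_k\|_2^2\lesssim\alpha^2$. Nonnegativity of the kernels gives $|X_k|\le1$. The product form in Definition 2.2 yields

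$$\frac{d\mathbb P_{\eta\Delta}}{d\mathbb P_0}=\prod_{k\ne i}(1+\eta X_k).$$

Put $\mathcal I=\sum_{k\ne i}\mathbb E_0X_k^2$, which is a function of $\Delta$, and take $\eta=1/(4\sqrt{1+\mathcal I})$. Then

$$\mathrm{KL}(\mathbb P_0,\mathbb P_{\eta\Delta})+\mathrm{KL}(\mathbb P_0,\mathbb P_{-\eta\Delta})=-\sum_{k\ne i}\mathbb E_0\log(1-\eta^2X_k^2)\le2\eta^2\mathcal I\le\tfrac18.$$

Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P_{\eta\Delta},\mathbb P_{-\eta\Delta})\le1/2$.

**Step 2: Average information.** Because the protocol is blind, neither $\mathbb P_0$ nor $h_k$ depends on $(Q,\Delta)$. We may therefore average over $(Q,\Delta)$ inside $\mathbb E_0$. Moreover, $X_k=0$ unless $|a_k|\le2$, an event of probability $O(\tau^{d-s})$. By (12),

$$\mathbb E\mathcal I\lesssim N\tau^{d-s}\tau^{2s}\alpha^2V=TV.$$

**Step 3: Separation.** Under $P_{\pm\eta\Delta}$ and for $u\in B$, we have

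$$f_0(u)+f_1(u)=|B|,\qquad f_1(u)=\tfrac12\Big(|B|\pm\eta\int_{B_u}\Delta\Big).$$

Let $D=\langle\Delta,\mathbf 1_B*\nu_Q\rangle$. By (2), the two values of $\Psi$ differ by

$$|B|^{-2}\big(\log(\mu|B|)+\gamma-1\big)\,\eta|D|\asymp L\eta|D|.$$

The measure $Q$ is the same under both hypotheses. Le Cam's two-point bound and Lemma 3.1 thus give, for every realization of $(Q,\Delta)$,

$$n^2\mathcal R+L^2/\mu\gtrsim\frac{L^2D^2}{1+\mathcal I}.$$

By Cauchy–Schwarz, $\mathbb E[D^2/(1+\mathcal I)]\ge(\mathbb ED)^2/(1+\mathbb E\mathcal I)\gtrsim\delta^2/(1+TV)$.

**Step 4: Absorbing $L^2/\mu$.** It remains to show that $n^2\mathcal R\gtrsim L^2/\mu$. We use the posterior-variance argument from the lower bound of Wang et al. (2026).

Take $(P_0,Q^\circ)$ and reveal all features. By (1), $\Phi_i$ equals a function of the features minus $\sum_{k\ne i}g_ky_k$, where

$$g_k=\tau^d\int\mathbf 1\{x_k\in B_u\}\frac{H_{C+1}-1}{C(C+1)}\,dq,\qquad\sum_{k\ne i}g_k=\tau^d\int\frac{H_{C+1}-1}{C+1}\,dq.$$

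At each $u$, we have $C\asymp\mu$ with probability at least $1/2$. Hence $\mathbb E\sum g_k\gtrsim L/n$. Only records in $B(0,2)$ have $g_k\ne0$, and their expected number is $O(\mu)$. Cauchy–Schwarz gives $\mathbb E\sum g_k^2\gtrsim L^2/(n^2\mu)$.

Given the features and $W$, the labels are independent, with odds in $[e^{-\alpha},e^\alpha]$. The posterior variance of $\Phi_i$ is therefore $\gtrsim\sum g_k^2$, and its expectation is a lower bound on $\mathcal R$. □

*Proof of Theorem 4.3.* We apply Lemma C.2 to three constructions.

**Step 1: The parametric bound.** Take $Q=Q^\circ$ and $\Delta=T^{-1/2}\mathbf 1_{B(0,2)}$. Then $\delta\asymp T^{-1/2}$ and $V\lesssim1/T$. This proves $\mathcal R\gtrsim L^2N^{-2}/T$ for every class.

**Step 2: An oscillating shell.** Let $t$ be given by (11). For $T\ge T_0$, we have $t\le1/(4(s+1))$. Choose a number $m_0$ and a probability measure $\zeta$ as follows.

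- For $\mathcal V_M$, let $m_0=m$ and let $\zeta$ be the point mass at $0$.
- For $\mathcal Q_\kappa$, let $m_0=t^{-\kappa}$ and let $\zeta$ be uniform on $B(0,t/4)$.

Let $e_1$ be the first private coordinate vector, and define

$$\varphi=\sum_{k=0}^s(-1)^k\binom sk\zeta(\cdot-kte_1),\qquad\chi=2^{-s}\,\mathbf 1_B*\varphi.$$

Then $|\chi|\le1/2$. We claim that

$$\|\chi\|_2^2\asymp t,\qquad\sup_{\xi,a}|\widehat\chi(\xi,a)|^2\lesssim t^{s+1}.\tag{13}$$

Since $\varphi$ has total mass zero, $\chi(x)$ vanishes unless $\big||x|-1\big|\le(s+1)t$. This gives $\|\chi\|_2^2\lesssim t$.

For the reverse bound, consider $x=ste_1+x'$ with $x'_1\ge0.9|x'|$ and $1-t/2\le|x'|\le1-t/4$. These points fill a volume $\gtrsim t$. The ball $B_x$ contains the support of the term $k=s$ in $\varphi$. It misses every other term, because the distance from $x$ to their supports is at least $|x'|+0.9t-t/4>1$. Hence $|\chi(x)|=2^{-s}$ at these points.

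Finally, the finite difference multiplies the transform by $(1-e^{-2\pi\mathrm it\xi_1})^s$. By (8) and $s\ge(s+1)/2$,

$$|\widehat\chi(\xi,a)|\lesssim\min\{1,t|\xi|\}^s\,|\xi|^{-(s+1)/2}\le t^{(s+1)/2}.$$

**Step 3: The validation measure.** Let $\ell=\lfloor m_0^{1/d}\rfloor^d\asymp m_0$, and divide $\Omega$ into $\ell$ congruent cubes. Draw independent uniform centers $u_1,\dots,u_\ell\in\Omega$ and independent uniform signs $\epsilon_1,\dots,\epsilon_\ell$. Let $\mathcal J$ index the centers that are alone in their cube.

For each $j\in\mathcal J$ and $0\le k\le s$, give $q$ the component $m_0^{-1}\binom sk\zeta(\cdot-u_j-kte_1)$. Its label is $1$ if $\epsilon_j(-1)^k=1$, and $0$ otherwise. Then $q$ is supported in $B$ and has mass at most $2^s$. Writing $\chi_j=\chi(\cdot-u_j)$, we have

$$\mathbf 1_B*\nu_Q=\frac{2^s}{m_0}\sum_{j\in\mathcal J}\epsilon_j\chi_j.\tag{14}$$

We check the profile, with constants depending only on $d$. A ball of radius $\varrho$ contains $O(1+\ell\varrho^d)$ retained centers. For $\mathcal V_M$, this gives $q_X(B(u,\varrho))\lesssim1/m+\varrho^d$. For $\mathcal Q_\kappa$ and $t\le\varrho\le1$, it gives $q_X(B(u,\varrho))\lesssim t^\kappa+\varrho^d\lesssim\varrho^\kappa$. For $\mathcal Q_\kappa$ and $\varrho<t$, the ball meets $O(1)$ components because $\ell t^d\le1$. Its mass is then $\lesssim t^\kappa(\varrho/t)^d\le\varrho^\kappa$.

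**Step 4: A bounded superposition.** Put $\sigma^2=1+\ell t$ and

$$\Delta=\operatorname{Im}\prod_{j=1}^\ell\Big(\sqrt{1-\chi_j^2/\sigma^2}+\mathrm i\,\epsilon_j\chi_j/\sigma\Big).$$

Every factor has modulus one, so $|\Delta|\le1$ however much the shells overlap. Let $\Theta_j$ be the real part of the product with factor $j$ removed. Then $|\Theta_j|\le1$, and $\Theta_j$ is independent of $(u_j,\epsilon_j)$. The function $\Delta$ is affine in $\epsilon_j$, with coefficient $\chi_j\Theta_j/\sigma$.

*The bound on $V$.* Negating all signs negates $\Delta$, so $\Delta$ has mean zero given the centers. The Efron–Stein inequality in the signs gives

$$\mathbb E\langle\Delta(\cdot,a),h\rangle^2\le\sigma^{-2}\sum_{j=1}^\ell\mathbb E\big\langle\chi_j(\cdot,a),\,\Theta_j(\cdot,a)h\big\rangle^2.$$

In term $j$, condition on everything except the private part of $u_j$, which has bounded density. As a function of that part, the inner product is the cross-correlation of a slice of $\chi$ with $\Theta_j(\cdot,a)h$. Plancherel's theorem and (13) bound its mean square by $O(t^{s+1}\|h\|_2^2)$. Hence we may take

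$$V\asymp\ell t^{s+1}/\sigma^2.\tag{15}$$

*The bound on $\delta$.* Average over the signs, and use $\sqrt{1-x}\ge e^{-x}$ on $[0,1/4]$:

$$\mathbb E_\epsilon\langle\Delta,\epsilon_j\chi_j\rangle=\frac1\sigma\int\chi_j^2\prod_{l\ne j}\sqrt{1-\chi_l^2/\sigma^2}\ \ge\ \frac1\sigma\int\chi_j^2\exp\Big(-\sigma^{-2}\sum_{l\ne j}\chi_l^2\Big).$$

Given $u_j$, the event $j\in\mathcal J$ has probability $(1-1/\ell)^{\ell-1}\ge1/e$. Given $u_j$ and this event, every other center has density at most $2/|\Omega|$. By (13), the conditional mean of $\sigma^{-2}\sum_{l\ne j}\chi_l^2(x)$ is then $O(\ell t/\sigma^2)=O(1)$ for every $x$. Jensen's inequality gives

$$\mathbb E\big[\mathbf 1\{j\in\mathcal J\}\langle\Delta,\epsilon_j\chi_j\rangle\big]\gtrsim\|\chi\|_2^2/\sigma\asymp t/\sigma.$$

Summing over $j$ in (14) yields $\delta\gtrsim t/\sigma$.

**Step 5: The polynomial rates.** Lemma C.2 and (15) now give

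$$\mathcal R\gtrsim\frac{L^2}{N^2}\cdot\frac{t^2}{1+m_0t+Tm_0t^{s+1}}.\tag{16}$$

Suppose first that $\kappa\le1$, or that $m\le T^{1/s}$ in the finite case. Then (11) gives $m_0t\le1$ and $Tm_0t^{s+1}=1$. The last fraction in (16) has order $t^2$, which is $T^{-2/(s+1-\kappa)}$ or $(mT)^{-2/(s+1)}$, respectively.

In the remaining cases, $Tt^s=1$ and $m_0t\ge1$. The fraction has order $t/m_0$, which is $T^{-(\kappa+1)/s}$ or $m^{-1}T^{-1/s}$, respectively.

Together with Step 1, this proves the theorem except when $\kappa=s-1$.

**Step 6: The critical dimension.** Let $\nu^0$ be the uniform law on the sphere $\{(b,0):|b|=1/4\}$. It gives mass $O(\varrho^{s-1})$ to balls of radius $\varrho$. Put $\psi^0=\mathbf 1_B*\nu^0$, whose transform $\widehat{\psi^0}(\cdot,a)$ is real and even. With $\Lambda=T^{1/(2s)}$, define

$$\Delta^0(b,a)=2^{-s}T^{-1/2}\int_{|\xi|\le\Lambda}\operatorname{sign}\big(\widehat{\psi^0}(\xi,a)\big)\,e^{2\pi\mathrm i\xi\cdot b}\,d\xi.$$

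This function is real, and $|\Delta^0|\le T^{-1/2}\Lambda^s=1$.

Translate $\nu^0$ and $\Delta^0$ by a common vector $(b_0,0)$, where $b_0$ is the private part of a uniform point of $\Omega$. Let $q$ be the translate of $\nu^0$, with label $1$, and let $\Delta$ be the translate of $\Delta^0$. Since $|\widehat{\Delta^0}|\le T^{-1/2}$, Plancherel's theorem in $b_0$ gives $V\lesssim1/T$. We also have

$$\delta=2^{-s}T^{-1/2}\iint_{|\xi|\le\Lambda}|\widehat{\psi^0}(\xi,a)|\,d\xi\,da.$$

Fix $|a|\le\sqrt3/2$, so that the slice of $B$ has radius $r_a\in[1/2,1]$. By (7) and polar coordinates,

$$\int_{|\xi|\le\Lambda}|\widehat{\psi^0}(\xi,a)|\,d\xi\ge c\int_1^\Lambda\cos^2\!\Big(2\pi r_a\varrho-\tfrac{(s+1)\pi}4\Big)\cos^2\!\Big(\tfrac{\pi\varrho}2-\tfrac{(s-1)\pi}4\Big)\frac{d\varrho}\varrho-O(1).$$

The product of squared cosines equals $1/4$ plus sinusoids of angular frequencies $\pi$, $4\pi r_a$ and $4\pi r_a\pm\pi$. Each of these frequencies is at least $\pi$, so each sinusoid contributes $O(1)$ after integration by parts. The integral is therefore $\frac14\log\Lambda+O(1)$.

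Integrating over $a$ gives $\delta\gtrsim T^{-1/2}\log T$ for $T\ge T_0$. Lemma C.2 yields $\mathcal R\gtrsim L^2N^{-2}T^{-1}\log^2T$. □

### C.3 Announced validation sets and cubic neighborhoods

*Proof of Proposition 4.4.* Suppose that an estimate of $f(u)$ has mean squared error at most $\varepsilon$ throughout the support of $q$. Project it onto $\mathcal K$ and substitute it into (2). By the Lipschitz bound on $\Gamma_r$ and Lemma 3.1, the resulting risk is $\lesssim L^2N^{-2}(\varepsilon+1/T)$.

(a) Each record is a neighbor of at most $2Am$ validation records. Provider $k$ can therefore release all indicators $\mathbf 1\{x_k\in B_u,\ y_k=r\}$, for $u$ in the validation set, with $\mathrm{Lap}(4Am/\alpha)$ noise. For each $u$, sum only over the other providers whose public part is within distance one of that of $u$, and divide by $\mu$. The expected number of summands is $O(N\tau^{d-s})$. Hence $\varepsilon\lesssim m^2N\tau^{d-s}/(\alpha\mu)^2+1/\mu\lesssim m^2/T$.

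(b) The proofs of Lemma 3.1 and (6) apply unchanged to cubes. The slices of a cube have transforms of size $O\big(\prod_{j\le s}(1+|\xi_j|)^{-1}\big)$. Take $t=1/T$, and let $\lambda$ be proportional to this product on $\{|\xi|\le T\}$. By (6), the pointwise variance is $O(T^{-1}\log^{2s}T)$. The bias is $O(t)$, by the translation bound in the proof of Lemma C.1. □

## D EXTENDED RELATED WORK

**Private valuation.** Wang et al. (2023) introduce TKNN-Shapley and privatize it through a trusted curator. Wang et al. (2026) is the closest work. We take from it the provider-side problem, the sampling model and Step 4 of Lemma C.2. Its lower bound concerns fixed histogram reports and bounded validation densities.

**Private linear queries.** Edmonds et al. (2020) characterize non-interactive private query release through factorization norms. For $s=d$ and a single validation point, our exponent is the one suggested by their work together with the Fourier-analytic discrepancy bounds for balls (Beck, 1987). Cormode et al. (2019) obtain polylogarithmic overhead for range queries, and Proposition 4.4(b) is an instance of that phenomenon.

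Liu et al. (2026) prove sharp logarithmic factors at critical Besov smoothness against interactive protocols, including a squared-logarithm rate for distribution functions. That result is close to our case $d=s=1$, $\kappa=0$. These works do not give the dependence on the dimension or size of the validation data.

**Private functionals.** Duchi et al. (2018) develop the testing approach to private lower bounds. Rohde & Steinberger (2020) characterize rates when the mechanism may be tailored to the functional, which blindness rules out here. Correcting a pilot by a Taylor expansion is classical. It has been used under LDP by Duchi & Ruan (2018) and Butucea et al. (2023). Our reports are noisy versions of the random features of Rahimi & Recht (2007).

**Harmonic analysis.** The first estimate in Lemma C.1 is the standard Fourier bound for measures with controlled ball masses (Mattila, 2015). The product defining $\Delta$ is a unimodular variant of the complex Riesz products of Salem & Zygmund (1947). The change of regime at $\kappa=1$ parallels the theorem that unit spheres centered on a compact set of dimension above one cover positive volume (Wolff, 2000; Oberlin, 2006). Our proofs do not use that theorem.
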